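# A Short Proof of the Communication Lower Bounds for Three-User Secure Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob hold private inputs, and Charlie is to learn a function of them. The three users talk over private pairwise links, and no single honest-but-curious user may learn more than its own input or output implies. Data, Prabhakaran, and Prabhakaran proved lower bounds on the rate of each link in this model. Their main theorem concerns perfect security, input distributions of full support, and possibly randomized functions in normal form.

We give a short, self-contained proof of that theorem in a stronger form. The idea is to count both inputs as part of the Alice–Bob transcript. This gives an information inequality that holds for dependent inputs, and all the bounds follow from one application of it. No data processing inequality for residual information is needed.

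The same calculation proves and strengthens their main bounds for asymptotically secure computation of deterministic functions. As by-products, for inputs of full support, we obtain the optimal Alice–Bob rate for the integer sum of two bits under perfect security, and for finite-field addition under asymptotic security.

## I. Introduction

Secure multiparty computation lets users who do not trust one another evaluate a function of their data while keeping the data otherwise private. Ben-Or, Goldwasser, and Wigderson [3] and Chaum, Crépeau, and Damgård [4] showed that private links and private randomness suffice when fewer than half of the users collude and all follow the protocol. How much communication this takes is poorly understood, even for three users.

Feige, Kilian, and Naor [5] studied a non-interactive three-user model. Data, Prabhakaran, and Prabhakaran [1], [2] allowed arbitrary interaction and obtained lower bounds that apply to every function. Their main result is [1, Theorem 2], with a refinement in [1, Theorem 3]. Its proof combines the following tools:

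- a cutset lemma;
- the secure data processing inequality for residual information of Wolf and Wullschleger [6];
- the variational formula and tensorization of residual information [6], [7];
- an information inequality for protocols with independent inputs;
- *distribution switching*, which runs one protocol on several input distributions.

Later work has studied particular functions and related models. Rajan et al. [8] and Pillai et al. [9] proved optimality results for the protocol of [5] for AND. Anilkumar et al. [10] applied residual information and distribution switching to secret sharing. We know of no proof of the main theorem other than that of [1], [2].

### A. Results and Techniques

Write $A$, $B$, $C$ for the transcripts on the Alice–Charlie, Bob–Charlie, and Alice–Bob links. Write $X,Y$ for the inputs and $Z$ for the output. Our proof has two steps.

- We put the inputs on the Alice–Bob link, forming $T=(X,Y,C)$. Each user's knowledge is then contained in two of the three variables $A,B,T$. This gives $I(A;T)\ge I(A;T|B)$ for every input distribution (Lemma 3).
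- Privacy against Alice turns the left side into $I(A;C,X)$, and the chain rule bounds the right side in terms of $X,Y,Z$ alone. The quantity $I(A;C,X)$ appears in simple expansions of both $H(A)$ and $H(C|X)$, so this one estimate serves both of Alice's links.

We obtain the following results.

- For perfect security, with full-support inputs and a function in normal form, we prove one pair of bounds (Theorem 1). Together with its mirror image, this pair contains all the bounds of [1, Theorems 2 and 3] (Corollary 1).
- For asymptotic security, with a deterministic function and any input distribution, we prove a bound (Theorem 2) that contains [1, Theorems 12 and 13].
- For full-support inputs, we close two gaps left in [1] on the Alice–Bob link (Corollaries 2 and 3).

Several ingredients are due to [1]: distribution switching, the statements of Lemmas 1 and 2 (compare [1, Lemmas 3–5]), and the message-by-message argument behind Lemma 3 (compare [1, Lemma 6]). We prove all of them here, in a few lines each. The product formula (1) is the usual rectangle property of protocols [11], and Lemma 2 is the usual double Markov argument (see [12]). What is new is the choice of $T$ and the calculation that follows from it. It removes the three facts about residual information, the independence hypothesis, and the separate derivations of the individual bounds.

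### B. Outline of the Paper

Section II sets up the model. The whole proof of the main theorem is in Sections III-A to III-C. Section IV and the Appendix treat asymptotic security and are not used in Section III. Section V lists open problems.

## II. Preliminaries

**Notation.** Logarithms are to base 2, and the alphabets $\mathcal X,\mathcal Y,\mathcal Z$ are finite. The function to be computed is a channel $W=p_{Z|XY}$. A subscript, as in $H_\mu$, means that $(X,Y)\sim\mu$ and that $Z$ is drawn through $W$. The *mirror image* of a statement exchanges Alice with Bob, $X$ with $Y$, and $A$ with $B$.

**Protocols.** Alice (user 1) and Bob (user 2) receive $X^n$ and $Y^n$, drawn i.i.d. from $p_{XY}$. We use the protocols of [1], listing the messages of a round one at a time. At each step a prescribed user sends a possibly empty message on a prescribed link. The law of the message is determined by the sender's input, if any, and the current contents of the sender's two links. With probability one, only finitely many messages are nonempty. Charlie (user 3) then draws his output from a law determined by his two links. The protocol may depend on $p_{XY}$.

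The final transcripts are $A=M_{31}$, $B=M_{23}$, and $C=M_{12}$. Grouping the probabilities of the steps by user gives
$$\Pr[a,b,c,z\mid x,y]=\alpha(x,a,c)\,\beta(y,b,c)\,\gamma(z,a,b), \tag{1}$$
where $x,y,z$ are the input and output blocks.

**Expected Number of Bits and Entropy.** The rate $R_{ij}$ is the expected number of bits on link $ij$, divided by $n$. Each message belongs to a prefix-free code determined by the past of its link. The chain rule and the source coding bound therefore give $nR_{ij}\ge H(M_{ij})$. Rates are finite, so all transcripts have finite entropy. If $p_{XY}$ has full support, this remains true under every other input distribution.

**Perfect Security.** A protocol is perfectly secure if its output $Z^n$ has conditional law $\prod_t W(z_t|x_t,y_t)$ and
$$I(A,C;Y^n,Z^n|X^n)=I(B,C;X^n,Z^n|Y^n)=I(A,B;X^n,Y^n|Z^n)=0 .$$
These are the privacy conditions against Alice, Bob, and Charlie. The randomness rate is $\rho=\frac1nH(A,B,C,Z^n|X^n,Y^n)$. The region $\mathcal R^{\rm PS}$ is the closure of the set of quadruples $(R_{12},R_{23},R_{31},\rho)$ of such protocols, over all $n$.

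**Normal Form.** The *slice* of $W$ at $x$ is the function $(y,z)\mapsto W(z|x,y)$. Slices at $y$ and at $z$ are defined likewise. We say that $W$ is in *normal form* if no slice is zero and no two slices in the same direction are proportional. This agrees with [1], because slices at two values of $x$, or of $y$, are proportional only when they are equal.

**Common Information and Residual Information.** Given $(U,V)$, join $u$ to $v$ whenever $p(u,v)>0$. Let $U\sqcap V$ be the connected component containing $U$ and $V$ [13]. The residual information is
$$RI(U;V)=I(U;V)-H(U\sqcap V)\ge 0 .$$

## III. Outer Bounds for Perfectly Secure Computation

In this section $p_{XY}$ has full support and $W$ is in normal form. Join $x$ to $z$ if $W(z|x,y)>0$ for some $y$, and let $L$ be the component of this graph containing $X$. Define $K$ in the same way from $Y$ and $Z$. The two graphs depend only on $W$. Under any input distribution of full support, $L=X\sqcap Z$, $K=Y\sqcap Z$, and $X\sqcap Y$ is constant.

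### A. Preliminary Lemmas

Fix a perfectly secure protocol with $n=1$. Since $p_{XY}$ has full support, security says that there are conditional distributions $q_1,q_2,q_3$ such that, for all $x,y,z$,
$$\begin{aligned}
\Pr[a,c,z\mid x,y]&=W(z|x,y)\,q_1(a,c|x),\\
\Pr[b,c,z\mid x,y]&=W(z|x,y)\,q_2(b,c|y),\\
\Pr[a,b,z\mid x,y]&=W(z|x,y)\,q_3(a,b|z).
\end{aligned}\tag{2}$$
These identities do not involve $p_{XY}$. Hence the protocol stays secure under every input distribution, and the law of $(X,A,C)$ depends only on the marginal of $X$. This is distribution switching. The next two lemmas hold under every input distribution.

**Lemma 1.** *$X$ is a function of $(A,C)$, $Y$ is a function of $(B,C)$, and $Z$ is a function of $(A,B)$.*

*Proof.* Sum (1) over $b$ and compare with (2). For some function $g$,
$$W(z|x,y)\,q_1(a,c|x)=\alpha(x,a,c)\,g(y,z,a,c).$$
If $q_1(a,c|x)>0$, the slice of $W$ at $x$ is thus a nonzero multiple of $g(\cdot,\cdot,a,c)$. By normal form, this holds for at most one $x$. Summing (1) over $a$, or over $c$, proves the other two claims in the same way. ∎

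**Lemma 2.** *Given $(X,Y,Z)$, the law of $A$ depends only on $L$, the law of $B$ depends only on $K$, and the law of $C$ is fixed. In particular, $I(A;X)\le H(L)$ and $I(B;Y)\le H(K)$.*

*Proof.* Each link appears in two lines of (2). Taking marginals gives $q_1(a|x)=q_3(a|z)$ whenever $x$ is joined to $z$, so this law is constant on each component. The same holds for $B$. Finally, $q_1(c|x)=q_2(c|y)$ for all $x,y$. ∎

### B. An Information Inequality for Dependent Inputs

**Lemma 3.** *Consider any protocol, secure or not, whose transcripts have finite entropy. Let the inputs $X,Y$ have any joint distribution, and put $T=(X,Y,C)$. Then*
$$I(A;T)\ge I(A;T|B).$$

*Proof.* The quantity
$$\begin{aligned}\Phi&=I(A;T)-I(A;T|B)\\&=H(A)+H(B)+H(T)-H(A,B)-H(A,T)-H(B,T)+H(A,B,T)\end{aligned}$$
is symmetric in $A,B,T$. Follow its value as the transcripts grow. Initially $A$ is empty, so $\Phi=0$.

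Alice knows only part of $(A,T)$, Bob only part of $(B,T)$, and Charlie only $(A,B)$. So at each step we can name the three variables $U,V,S$ in such a way that the new message is appended to $U$ and is independent of $S$ given $(U,V)$. Write $\Phi=I(U;S)-I(U;S|V)$. The message cannot decrease the first term, and it leaves the second unchanged. Hence $\Phi\ge0$ at every step. The seven entropies increase to their finite final values, so $\Phi\ge 0$ in the limit. ∎

### C. Main Lower Bounds

For an input distribution $\mu$, define
$$D(\mu)=I_\mu(Y;Z)-H_\mu(K)+H_\mu(X|Y).$$

**Theorem 1.** *Let $p_{XY}$ have full support, let $W$ be in normal form, and let $(R_{12},R_{23},R_{31},\rho)\in\mathcal R^{\rm PS}$. Let $\mu,\nu$ be any input distributions with the same $X$-marginal. Then*
$$\min\{R_{12},\rho\}\ \ge\ D(\mu)-H_\mu(L)+H_\nu(Y|X,Z). \tag{3}$$
*If $L$ has the same law under $\mu$ as under $p_{XY}$, then also*
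$$R_{31}\ \ge\ D(\mu)+H_\nu(Z|X,Y). \tag{4}$$
*The mirror images of both statements hold.*

*Proof.* Take a perfectly secure protocol, first with $n=1$. Under the input distribution $\mu$,
$$\begin{aligned}
I(A;C,X)&\overset{(a)}{=}I(A;T)\overset{(b)}{\ge}I(A;T|B)\\
&\overset{(c)}{\ge}I(A;Y|B)+I(A;X|B,C,Y)\overset{(d)}{\ge}D(\mu).
\end{aligned}\tag{5}$$
Here (a) is privacy against Alice, (b) is Lemma 3, and (c) is the chain rule with $I(A;C|B,Y)$ dropped. For (d), Lemmas 1 and 2 and privacy against Bob give
$$\begin{aligned}
I(A;Y|B)&=I(A,B;Y)-I(B;Y)\ge I(Z;Y)-H(K),\\
I(A;X|B,C,Y)&=H(X|B,C,Y)=H(X|Y).
\end{aligned}$$

Under the input distribution $\nu$, Lemma 1 and privacy against Bob and Charlie, respectively, give
$$\begin{aligned}
H(A|C,X)&\ge H(Z|B,C,X,Y)=H_\nu(Z|X,Y),\\
H(C|A,X)&\ge H(Y|A,B,X,Z)=H_\nu(Y|X,Z).
\end{aligned}\tag{6}$$
The law of $(X,A,C)$ is the same under $\mu$ and $\nu$, so the bounds (6) on $H(A|C,X)$ and $H(C|A,X)$ hold under $\mu$ as well. Substitute (5), (6), and $I(A;X)\le H(L)$ into the identities
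$$\begin{aligned}
H(C|X)&=I(A;C,X)-I(A;X)+H(C|A,X),\\
H(A)&=I(A;C,X)+H(A|C,X).
\end{aligned}\tag{7}$$
This produces the right sides of (3) and (4). By Lemma 2, $H(C|X)=H(C)=H(C|X,Y)$, and this value does not depend on the input distribution. It is therefore at most $R_{12}$ and at most $\rho$. Also by Lemma 2, $H(A)$ depends only on the law of $L$. This proves (3) and (4) for $n=1$.

For general $n$, apply this case to $W^{\otimes n}$ with the i.i.d. distributions $p_{XY}^n,\mu^n,\nu^n$. The slices of $W^{\otimes n}$ are tensor products of nonzero slices of $W$, so $W^{\otimes n}$ is in normal form. Its component variables are $L^n$ and $K^n$, since a walk can advance in one coordinate while moving back and forth along an edge in each of the others. Every term of (3) and (4) is thus multiplied by $n$. The bounds pass to the closure, and the mirror images follow by symmetry. ∎

The main theorem of [1] is a special case.

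**Corollary 1** ([1, Theorems 2 and 3]). *Assume the hypotheses of Theorem 1, and let $\mu,\nu$ have full support and the same $X$-marginal.*

1. *If $\mu$ is a product distribution, then*
$$R_{12}\ge RI_\mu(Y;Z)+RI_\nu(X;Z)+H_\nu(X,Y|Z).$$
2. *If $\mu$ is a product distribution and its $X$-marginal is $p_X$, then*
$$R_{31}\ge RI_\mu(Y;Z)+RI_\nu(X;Y)+H_\nu(X,Z|Y).$$
3. *If the $X$-marginal of $\mu$ is $p_X$, then*
$$R_{31}\ge RI_\mu(Y;Z)+H_\mu(X,Z|Y).$$

*If the graph on $\mathcal X\cup\mathcal Z$ is connected (Condition 1 of [1]), the $X$-marginal in 2 and 3 may be arbitrary. The mirror images of all these statements hold.*

*Proof.* With full support, $D(\mu)=RI_\mu(Y;Z)+H_\mu(X|Y)$, and under $\nu$,
$$\begin{aligned}
RI(X;Z)+H(X,Y|Z)&=H(X)-H(L)+H(Y|X,Z),\\
RI(X;Y)+H(X,Z|Y)&=H(X)+H(Z|X,Y).
\end{aligned}$$
For a product distribution $\mu$ we have $H_\mu(X|Y)=H_\nu(X)$, so 1 and 2 are (3) and (4). Statement 3 is (4) with $\nu=\mu$. If the graph is connected, then $L$ is constant and the condition for (4) always holds. ∎

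**Remark 1.** Optimizing over $\mu$ and $\nu$ gives the six bounds of [1, Theorem 2] and the four of [1, Theorem 3], in which primed and doubly primed variables play the roles of $\mu$ and $\nu$. The two maxima in a row of those theorems share one marginal, as they do here. This is necessary: unrelated marginals would give $R_{12}\ge2$ for XOR, which needs only one bit.

### D. Application to a Specific Function

For the integer sum of two bits, [1] proves $R_{12}\ge1.5$ and gives a protocol of rate $\log3$. Allowing dependent inputs in (3) closes this gap.

**Corollary 2.** *Let $Z=X+Y$ with $X,Y\in\{0,1\}$, and let $p_{XY}$ have full support. Under perfect security, $R_{12},R_{23},R_{31},\rho\ge\log3$, and the four bounds are attained together.*

*Proof.* The function is in normal form, and $K$ and $L$ are constant. Also $H(X|Y)=H(Z|Y)$, so $D(\mu)=H_\mu(Z)$. Apply Theorem 1 and its mirror image with $\mu=\nu$ uniform on $\{(0,0),(0,1),(1,1)\}$.

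For attainability, use the protocol in [1]. Charlie sends Alice a uniform element of $\mathbb Z_3$. She adds $X$ and passes the result to Bob, who adds $Y$ and returns it to Charlie. Over long blocks all four rates tend to $\log 3$. ∎

## IV. Outer Bounds for Asymptotically Secure Computation

Now let $Z=f(X,Y)$ be deterministic and let $p_{XY}$ be arbitrary. Write $\mathbf X,\mathbf Y,\mathbf Z$ for blocks of length $n$, and $\hat{\mathbf Z}$ for Charlie's output. Call a protocol *$\epsilon$-secure* if each of
$$\Pr[\hat{\mathbf Z}\ne\mathbf Z],\quad I(A,C;\mathbf Y|\mathbf X),\quad I(B,C;\mathbf X|\mathbf Y),\quad I(A,B;\mathbf X,\mathbf Y|\mathbf Z)$$
is at most $\epsilon$. Here $\rho=\frac1nH(A,B,C|\mathbf X,\mathbf Y)$. The region $\mathcal R^{\rm AS}$ is the closure of the set of quadruples achieved by $\epsilon$-secure protocols for every $\epsilon>0$.

We write $u\gtrsim v$ if $u\ge v-n\delta$, where $\delta$ depends only on $\epsilon,f,p_{XY}$ and tends to $0$ with $\epsilon$. For example, Fano's inequality gives $0\gtrsim H(\mathbf Z|\hat{\mathbf Z})$.

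The graph $G_X$ on the support of $X$ joins $x$ to $x'$ if some $y$ has $p(x,y)p(x',y)>0$ and $f(x,y)\ne f(x',y)$. The *conditional graph entropy* $H_{G_X}(X|Y)$ [14] is the minimum of $I(S;X|Y)$ over random independent sets $S\ni X$ of $G_X$ satisfying the Markov chain $S-X-Y$. Its mirror image is $H_{G_Y}(Y|X)$.

### A. Cutset Bounds

The following lemma replaces Lemmas 1 and 2. It is proved in the Appendix.

**Lemma 4.** *Every $\epsilon$-secure protocol satisfies*
$$I(A,C;\mathbf X|\mathbf Y)\gtrsim nH_{G_X}(X|Y),\qquad nH(Y\sqcap Z)\gtrsim I(B;\mathbf Y),$$
*and the mirror images of these bounds.*

### B. Main Lower Bounds

Put $r_1=H_{G_X}(X|Y)+RI(Y;Z)$ and $r_2=H_{G_Y}(Y|X)+RI(X;Z)$.

**Theorem 2.** *For deterministic $f$ and any $p_{XY}$, every quadruple in $\mathcal R^{\rm AS}$ satisfies*
$$R_{31}\ge r_1,\qquad R_{23}\ge r_2,\qquad \min\{R_{12},\rho\}\ge r_1+r_2-H(Z).$$

*Proof.* Steps (a)–(c) of (5), applied to blocks, give
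$$I(A;C,\mathbf X)\gtrsim I(A;\mathbf Y|B)+I(A;\mathbf X|B,C,\mathbf Y).$$
By Lemma 4, Fano's inequality, and privacy against Bob,
$$\begin{aligned}
I(A;\mathbf Y|B)&=I(A,B;\mathbf Y)-I(B;\mathbf Y)\gtrsim nRI(Y;Z),\\
I(A;\mathbf X|B,C,\mathbf Y)&=I(A,B,C;\mathbf X|\mathbf Y)-I(B,C;\mathbf X|\mathbf Y)\gtrsim nH_{G_X}(X|Y).
\end{aligned}$$
Thus $H(A)\ge I(A;C,\mathbf X)\gtrsim nr_1$, and by symmetry $H(B)\gtrsim nr_2$.

Privacy against Charlie gives $I(A,B;\mathbf Y|\mathbf X)\le nH(Z|X)+\epsilon$. Hence, by Lemma 4,
$$\begin{aligned}
H(C|A,\mathbf X)&\ge I(C;\mathbf Y|A,B,\mathbf X)\\
&=I(A,B,C;\mathbf Y|\mathbf X)-I(A,B;\mathbf Y|\mathbf X)\\
&\gtrsim n\big(H_{G_Y}(Y|X)-H(Z|X)\big).
\end{aligned}$$
The first identity in (7), together with $nH(X\sqcap Z)\gtrsim I(A;\mathbf X)$, now yields
$$H(C|\mathbf X)\gtrsim n\big(r_1-H(X\sqcap Z)+H_{G_Y}(Y|X)-H(Z|X)\big)=n\big(r_1+r_2-H(Z)\big).$$
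Finally, $nR_{12}\ge H(C|\mathbf X)$ and $n\rho\ge H(C|\mathbf X,\mathbf Y)\ge H(C|\mathbf X)-\epsilon$. Let $\epsilon\to0$. ∎

**Remark 2.** In [1, Theorem 12], the bound on $R_{12}$ has the maximum of $RI(X;Z)$ and $RI(Y;Z)$ where ours has their sum. The bounds there on $R_{23}$ and $R_{31}$, and the first bound on $\rho$, are the same as ours. The second bound on $\rho$ follows from the first, since $RI(X;Y)\le I(X;Y)$.

For independent full-support inputs and $f$ in normal form, $G_X$ and $G_Y$ are complete. The graph entropies are then $H(X)$ and $H(Y)$, and Theorem 2 becomes [1, Theorem 13].

### C. Application to a Specific Function

The optimal rates for finite-field addition were found in [1] for independent inputs, and in [15] for doubly symmetric binary inputs. General input distributions were left open in [1]. We settle those of full support.

**Corollary 3.** *Let $Z=X+Y$ in a finite field, and let $p_{XY}$ have full support. Under asymptotic security, $R_{12},R_{23},R_{31},\rho\ge H(Z)$, and the four bounds are attained together.*

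*Proof.* The graphs $G_X,G_Y$ are complete, and $X\sqcap Z$ and $Y\sqcap Z$ are constant. Hence $r_1=H(Z|Y)+I(Y;Z)=H(Z)$, and likewise $r_2=H(Z)$. Apply Theorem 2.

Attainability is the masked Körner–Marton scheme [16], [15], [1]. Take a linear source code $\Lambda$ for $\mathbf Z$ of rate close to $H(Z)$. Alice sends Bob a uniform key $N$. They send Charlie $\Lambda\mathbf X+N$ and $\Lambda\mathbf Y-N$, and he decodes the sum. ∎

## V. Conclusion

Once the inputs are counted as part of the Alice–Bob transcript, the main bounds of [1] reduce to the single estimate (5). We do not claim that the resulting bounds are tight in general.

Two questions remain. Theorem 1 uses full support to switch distributions, and it would be useful to know what survives without it. Lemma 3 uses the symmetry of a quantity in three variables, and we do not know a useful analogue for more users.

## Appendix: Details Omitted from Section IV

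*Proof of Lemma 4.* We use standard single-letterization, as in the converse of [14], followed by a compactness argument. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $(X,Y,Z)=(X_J,Y_J,Z_J)$ and
$$U=(J,A,C,X^{J-1},\mathbf Y_{-J}),\qquad V=(J,B,Y^{J-1}),$$
where the subscript $-J$ omits coordinate $J$. Since the coordinates are i.i.d., the chain rule gives
$$nI(U;X|Y)=I(A,C;\mathbf X|\mathbf Y),\qquad nI(V;Y)=I(B;\mathbf Y). \tag{8}$$

We claim that the four quantities
$$H(Z|U,Y),\quad I(U;Y|X),\quad I(V;Z|Y),\quad I(V;Y|Z) \tag{9}$$
tend to $0$ with $\epsilon$, uniformly over protocols. Summing (1) over $b$ shows that $\hat{\mathbf Z}$ is independent of $\mathbf X$ given $(A,C,\mathbf Y)$. Therefore
$$nH(Z|U,Y)\le H(\mathbf Z|A,C,\mathbf Y)\le H(\mathbf Z|\hat{\mathbf Z}),$$
and Fano's inequality handles the first quantity. For the second, fix $J=t$ and adjoin all the other input coordinates to $U$. This bounds it by
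$$I(A,C;Y_t|\mathbf X,\mathbf Y_{-t})\le I(A,C;\mathbf Y|\mathbf X)\le\epsilon .$$
The same step bounds the third by $I(B;\mathbf X|\mathbf Y)\le\epsilon$ and the fourth by $I(B;\mathbf X,\mathbf Y|\mathbf Z)\le\epsilon$.

Now suppose that $U$ and $V$ are any variables for which the quantities (9) vanish. Let $S$ be the support of $X$ given $U$. If $x,x'\in S$ and $p(x,y)p(x',y)>0$, then $U-X-Y$ makes both $(x,y)$ and $(x',y)$ possible given $U$. Since $H(Z|U,Y)=0$, we get $f(x,y)=f(x',y)$. So $S$ is an independent set containing $X$, and it is a function of $U$. Also $p(v|y)=p(v|z)$ whenever $p(y,z)>0$, so the law of $V$ given $Y$ depends only on $Y\sqcap Z$. Hence
$$I(U;X|Y)\ge H_{G_X}(X|Y),\qquad I(V;Y)\le H(Y\sqcap Z). \tag{10}$$

It remains to pass to the limit. Let $\pi$ be the conditional law of $(X,Y)$ given $U$. The three quantities involving $U$ in (9) and (10) form the vector $\mathbb E\,\varphi(\pi)$, for a fixed continuous function $\varphi$ on the simplex. Thus $(p_{XY},\mathbb E\,\varphi(\pi))$ lies in the convex hull of the graph of $\varphi$, which is compact. Conversely, every point of this hull with first entry $p_{XY}$ comes from a finitely valued $U$. The set of attainable vectors is therefore compact, and the same holds for $V$.

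If either inequality in (10) failed by a fixed amount along protocols with $\epsilon\to0$, a subsequential limit would contradict the exact case. With (8), this proves the lemma. ∎
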